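\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setenumerate{label=(\alph*),topsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Go}{\mathbf G}
\newcommand{\Ho}{\mathbf H}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
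\newcommand{\W}{\mathbf W}
\newcommand{\reg}{\mathcal R}
\newcommand{\tik}{\mathcal T}
\newcommand{\simm}{\mathcal D}
\newcommand{\Oo}{\mathcal O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Convergence Rates in the Norm\\ for Regularization by Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Tikhonov (NETT) regularization stabilizes an inverse problem with a penalty computed by a trained neural network. For finite dimensional data and a differentiable Lipschitz penalty, Haltmeier and Nguyen obtained the rate $\Oo(\delta)$ in the absolute Bregman distance, which does not control the norm. We prove rates in the norm for non-convex, non-smooth networks of finite size with any of the usual activations. If the forward operator has closed range, the error is $\Oo(\delta^\theta)$ in the norm and $\Oo(\delta^{1+\theta})$ in the absolute Bregman distance for some $\theta>0$. The optimal value $\theta=1$ holds for almost all exact data, and for all exact data in the case of ReLU networks with $\ell^1$ or quadratic penalties. In these two cases we also treat arbitrary bounded operators between Hilbert spaces. The error of every bounded family of critical points is then equivalent to the error of quadratic Tikhonov regularization applied to a Lagrange multiplier. This yields the whole classical range of H\"older rates, converse and saturation results, and a discrepancy principle. No assumption restricts the non-convexity of the network.
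\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Tomography, deblurring and many other imaging tasks ask for an object that is observed only through a known measurement process. We consider the model
\begin{equation}\label{eq:ip}
\text{find}\quad x^*\in\X\quad\text{given}\quad y^\delta=\A x^*+\eta\in\Y,\qquad \norm{\eta}\le\delta,
\end{equation}
where $\A\colon\X\to\Y$ is a bounded linear operator between real Hilbert spaces. We call $y=\A x^*$ the exact data and $\delta$ the noise level. If $\A$ has a kernel, then $y$ does not determine $x^*$. If its range is not closed, then small noise can cause large errors. A regularization method has to deal with both effects, and its convergence rate tells us how fast the error decays with $\delta$.

\subsection{Learned regularizers}

The NETT approach \cite{nett} and related methods \cite{lunz,anett} minimize
\begin{equation}\label{eq:nett}
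\tik_{\alpha,y^\delta}(x)\coloneqq\tfrac12\norm{\A x-y^\delta}^2+\alpha\reg(x),
\end{equation}
where $\alpha>0$ and the regularizer $\reg$ is built from a trained network. The minimizers $x_\alpha^\delta$ approximate the $\reg$-minimizing solutions $x^\dag$, that is, the minimizers of $\reg$ on $\{x\mid\A x=y\}$. Since $\reg$ is not convex, errors are usually measured in the absolute Bregman distance
\begin{equation}\label{eq:breg}
\Delta_\xi(x,x^\dag)\coloneqq\abs{\reg(x)-\reg(x^\dag)-\ip{\xi}{x-x^\dag}},
\end{equation}
where $\xi$ is the gradient, or a subgradient, of $\reg$ at $x^\dag$.

Our starting point is the convergence rates theorem of Haltmeier and Nguyen \cite[Theorem~4.8]{hn}; see also \cite[Theorem~2.14]{anett}. It assumes that $\Y$ is finite dimensional and that $\reg$ is coercive, weakly sequentially lower semi-continuous, Lipschitz and G\^ateaux differentiable. It concludes that $\Delta_\xi(x_\alpha^\delta,x^\dag)=\Oo(\delta)$ for $\alpha\sim\delta$. For infinite dimensional $\Y$, the same rate is known if $\xi\in\ran(\A^*)$ and an additional inequality limits the non-convexity of $\reg$ \cite[Proposition~3.3]{nett}. Later work treats critical points, which are what algorithms compute \cite{oh1,shumaylov}. Under two conditions of the same type, they converge at the rate $\Oo(\delta)$ in the absolute symmetric Bregman distance, and at the rate $\Oo(\sqrt\delta)$ in the norm if $\reg$ is also locally strongly convex \cite{oh2}.

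Without such convexity, a Bregman estimate says little about the reconstruction error. Under the assumptions of \cite{hn}, the distance \eqref{eq:breg} can vanish while the convergence in the norm is arbitrarily slow, for a whole interval of exact data (Example~\ref{ex:slow}).

\subsection{Rates in the norm}

We use a property that these results leave aside: a network has finitely many neurons, and its activations are piecewise analytic. The resulting class of regularizers is described in Condition~\ref{cond:net}. For finite dimensional $\X$ it contains the usual feed-forward architectures with arbitrary weights. We call the exact data \emph{regular} if they avoid a certain negligible set. For piecewise linear-quadratic regularizers, such as ReLU networks with $\ell^1$ or quadratic penalties, all exact data count as regular. Our results are the following.

\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
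\item \textsc{Closed range:} For all exact data, the Bregman rate improves to $\Oo(\delta^{1+\theta})$ and the rate $\Oo(\delta^\theta)$ holds in the norm, for some $\theta\in(0,1]$. For regular data the rates are $\Oo(\delta^2)$ and $\Oo(\delta)$, which are best possible (Theorem~\ref{thm:closed}).
\item \textsc{Arbitrary operators:} For regular data, the error of a critical point is bounded from above and from below by multiples of the error that quadratic Tikhonov regularization makes in recovering a Lagrange multiplier $\xi$ (Theorem~\ref{thm:main}).
\item \textsc{Exact rates:} Source conditions of order $\mu\in(0,1]$ on the multipliers give the rate $\Oo(\delta^{2\mu/(2\mu+1)})$ in the norm (Corollary~\ref{cor:rates}). For almost all data, we characterize exactly when the minimizers attain each of these rates (Theorem~\ref{thm:converse}). For $\mu\le1/2$ the rates are attained by the discrepancy principle (Theorem~\ref{thm:disc}), which answers a question raised in \cite{oh2} for this class of regularizers.
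\end{enumerate}

The regularizer need not be differentiable or globally Lipschitz. The $\reg$-minimizing solutions need not be unique or isolated, and no second order condition is imposed on them.

\subsection{Outline}

Section~\ref{sec:prelim} introduces the regularizers and the tools from tame geometry that we use. Section~\ref{sec:stab} proves a stability estimate for the noise-free problem. From it we derive the convergence rates in Section~\ref{sec:rates}, where we also examine the assumptions and discuss related work. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\Qo$ for the orthogonal projection onto $\ker(\A)$ and set $\Po=\Id-\Qo$. For $y\in\ran(\A)$, the solution of $\A x=y$ in $\ker(\A)^\bot$ is denoted by $\A^\dag y$. The Euclidean norm is $\abs{\,\cdot\,}$, and $C$ denotes constants that are independent of $\alpha$, $\delta$ and the noise.

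\subsection{Network regularizers}

Consider the semi-algebraic sets, the graphs of real analytic functions restricted to compact cubes, and the graphs of the powers $t\mapsto t^r$ on $(0,\infty)$. A set is \emph{definable} if it arises from these by finitely many unions, intersections, complements, products and coordinate projections. A function is definable if its graph is, and \emph{tame} if its restriction to every ball is definable. Sums, products and compositions of continuous tame functions are tame. A function $\phi\colon\R^k\to\R$ is \emph{piecewise linear-quadratic} (PLQ) if $\R^k$ is a finite union of closed convex polyhedra on each of which $\phi$ is a polynomial of degree at most two.

\begin{condition}[Finite network regularizer]\label{cond:net}
The regularizer has the form
\begin{equation}\label{eq:reg}
\reg(x)=\tfrac12\norm{x}^2+\phi(\W x),
\end{equation}
where
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
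\item $\W\colon\X\to\R^k$ is bounded and linear with $\W\W^*=\Id$;
\item $\phi\colon\R^k\to\R$ is locally Lipschitz and tame.
\end{enumerate}
\end{condition}

This condition is assumed throughout, unless stated otherwise. The identity $\W\W^*=\Id$ can always be arranged by changing $\phi$, and a positive factor in front of the quadratic term can be absorbed in $\alpha$.

\begin{example}[Discretized problems]
Let $\X=\R^k$ and $\reg=\psi\circ\mathbf\Phi$, where $\mathbf\Phi$ is a feed-forward network and $\psi(c)=\sum_iw_i\abs{c_i}^r$ with $r\ge1$. The non-linearities may be ReLU, leaky ReLU, ELU, tanh, sigmoid, softplus, GELU, softmax or max pooling, since all of them are locally Lipschitz and tame. Then Condition~\ref{cond:net} holds with $\W=\Id$ and $\phi=\reg-\abs{\,\cdot\,}^2/2$. So the quadratic term in \eqref{eq:reg} is no restriction in finite dimension. If the non-linearities are piecewise affine and $r\in\{1,2\}$, then $\phi$ is PLQ.
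\end{example}

\begin{example}[Encoder-decoder regularizers]
On an arbitrary Hilbert space, consider the regularizer $\psi(\mathbf E(x))+\frac\beta2\norm{x-\mathbf D(\mathbf E(x))}^2$ from \cite{hn,anett}. Suppose that $\mathbf E=\mathbf\Phi_1\circ\mathbf U$ and $\mathbf D=\mathbf V\circ\mathbf\Phi_2$, with bounded linear maps $\mathbf U\colon\X\to\R^m$ and $\mathbf V\colon\R^n\to\X$, and with $\psi,\mathbf\Phi_1,\mathbf\Phi_2$ as above. After expanding the square, all terms except $\beta\norm{x}^2/2$ depend only on $\mathbf Ux$ and $\mathbf V^*x$. Dividing by $\beta$ gives \eqref{eq:reg}, where the rows of $\W$ form an orthonormal basis of $\ran(\mathbf U^*)+\ran(\mathbf V)$. Again $\phi$ is PLQ for piecewise affine non-linearities and $r\in\{1,2\}$.
\end{example}

The functional \eqref{eq:reg} is weakly sequentially lower semi-continuous and Lipschitz on bounded sets. If it is coercive, then $\reg$-minimizing solutions and minimizers of \eqref{eq:nett} exist. For $\alpha\ge\delta^2$ the latter satisfy $\reg(x_\alpha^\delta)\le\reg(x^*)+1$ and are therefore uniformly bounded.

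\subsection{Stationary solutions}

The regular subdifferential $\hat\partial\phi(t)$ consists of all $p$ with $\phi(t+h)\ge\phi(t)+\ip ph+o(\abs h)$. The limiting subdifferential $\partial\phi$ is the mapping whose graph is the closure of the graph of $\hat\partial\phi$; see \cite{rw}. It is bounded on bounded sets, and it equals the gradient where $\phi$ is $C^1$. We set $\partial\reg(x)\coloneqq x+\W^*\partial\phi(\W x)$.

\begin{definition}[Critical points and stationary pairs]
An element $x$ is a \emph{critical point} of $\tik_{\alpha,y^\delta}$ if $0\in\A^*(\A x-y^\delta)+\alpha\partial\reg(x)$. We call $(x,\xi)$ a \emph{stationary pair} if $\xi\in\partial\reg(x)\cap\ker(\A)^\bot$. If moreover $\A x=y$, we speak of a stationary pair for $y$, and call $x$ a \emph{stationary solution} and $\xi$ a \emph{multiplier} of $x$.
\end{definition}

\begin{lemma}[Optimality conditions]\label{lem:fermat}
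Local minimizers of $\tik_{\alpha,y^\delta}$ are critical points, and $\reg$-minimizing solutions are stationary.
\end{lemma}

\begin{proof}
Let $f$ be $C^1$, let $\mathbb V\subseteq\X$ be a closed subspace with orthogonal projection $\Pi$, and let $x$ be a local minimizer of $f+\phi\circ\W$ on $x+\mathbb V$. We have the orthogonal decomposition $\mathbb V=\ran(\Pi\W^*)\oplus(\mathbb V\cap\ker\W)$. Variations in the second summand show that $\Pi\nabla f(x)$ lies in the first. The first summand is finite dimensional, so Fermat's rule and the chain rule \cite[Theorems~10.1 and 10.6]{rw} give $p\in\partial\phi(\W x)$ with $\Pi(\nabla f(x)+\W^*p)=0$. The two claims are the cases $\mathbb V=\X$ and $\mathbb V=\ker(\A)$.
\end{proof}

\subsection{Tame geometry}

The definable sets form a polynomially bounded o-minimal structure \cite{miller}. Sets described by first order formulas in definable sets are definable; this applies to the graph of $\partial\phi$ over any ball. Taking the closure of a definable set does not increase its dimension. We need the following further facts. The first four can be found in \cite{dries,dm}, and the last one in \cite[Section~5]{ddkl}.

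\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item\label{t1} \textsc{Monotonicity:} A definable function on an interval is $C^1$ and monotone on the open pieces of a finite subdivision. In particular, continuous definable curves on $[0,1]$ are absolutely continuous. If $\omega$ is definable and $\omega(r)\to0$ as $r\downarrow0$, then $\omega(r)=\Oo(r^\theta)$ for some $\theta>0$.
\item\label{t2} \textsc{Curves:} Every point in the closure of a definable set $S$ is the initial point of a continuous definable curve that lies in $S$ for positive times. Moreover, $S$ has finitely many connected components, and each is connected by continuous definable curves.
\item\label{t3} \textsc{Stratification:} A definable set $S$ has a finite partition into definable $C^1$ submanifolds, called strata, whose tangent spaces $T_z$ have the following property. If points $z_n$ of one stratum converge to $z\in S$ and $T_{z_n}\to T$, then $T_z\subseteq T$. For a linear map $\pi$ into $\R^m$, the set $\{\pi(z)\mid z\in S,\ \pi(T_z)\neq\R^m\}$ is definable and has dimension less than $m$.
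\item\label{t4} \textsc{Finite fibers:} Let $S\subseteq\R^m\times\R$ be definable with finite fibers over $\R^m$. Outside a closed definable set of dimension less than $m$, every point has a neighborhood over which $S$ is the union of the graphs of $C^2$ functions $v_1<\dots<v_J$, where $J\ge0$.
\item\label{t5} \textsc{Chain rule:} Let $\phi$ be locally Lipschitz and tame, and let $t(\cdot)$ be an absolutely continuous curve. For almost every $\tau$ we have $\frac{d}{d\tau}\phi(t(\tau))=\ip{p}{\dot t(\tau)}$ for all $p\in\partial\phi(t(\tau))$.
\end{enumerate}

\section{Stability of stationary solutions}\label{sec:stab}

A critical point $x$ of \eqref{eq:nett} is a stationary solution for its own data $\A x$. We therefore study how stationary pairs depend on the data. It is important to control the multiplier together with the solution.

\subsection{Reduction to finite dimension}

Set $\E\coloneqq\ran(\W\Po)\subseteq\R^k$ and $\Go\coloneqq\W\Qo\W^*$, and define
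\[
\Sigma\coloneqq\{(s,p)\in\E\times\R^k\mid p\in\partial\phi(s-\Go p)\},\qquad
g(s,p)\coloneqq\tfrac12\ip{p}{\Go p}+\phi(s-\Go p).
\]
For $N\in\N$, the set $\Sigma_N\coloneqq\{(s,p)\in\Sigma\mid\abs s,\abs p\le N\}$ is compact and definable. We write $\pi(s,p)=s$.

\begin{lemma}[Parametrization of stationary pairs]\label{lem:red}\mbox{}
\begin{enumerate}
\item\label{red1} The stationary pairs are exactly the pairs
\begin{equation}\label{eq:param}
x=u-\Qo\W^*p,\qquad\xi=u+\Po\W^*p
\end{equation}
with $u\in\ker(\A)^\bot$ and $(\W u,p)\in\Sigma$. They satisfy $\reg(x)=\frac12\norm u^2+g(\W u,p)$.
\item\label{red2} Along every absolutely continuous curve $(s(\cdot),p(\cdot))$ in $\Sigma$,
\begin{equation}\label{eq:chain}
g(s(\tau),p(\tau))-g(s(0),p(0))=\int_0^\tau\ip{p(r)}{\dot s(r)}\,dr.
\end{equation}
\item\label{red3} For fixed $s$ and $N$, the set $\{g(s,p)\mid(s,p)\in\Sigma_N\}$ is finite.
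\end{enumerate}
\end{lemma}

\begin{proof}
\ref{red1} Stationarity means $\xi=x+\W^*p$ with $p\in\partial\phi(\W x)$ and $\Qo x=-\Qo\W^*p$. With $u=\Po x$ this is \eqref{eq:param}, and then $\W x=\W u-\Go p$ and $\norm{\Qo x}^2=\ip p{\Go p}$.

\ref{red2} By \ref{t5}, the derivative of $g$ along the curve is $\ip p{\Go\dot p}+\ip p{\dot s-\Go\dot p}=\ip p{\dot s}$ almost everywhere.

\ref{red3} By \ref{t1}, \ref{t2} and \eqref{eq:chain}, $g$ is constant on each of the finitely many components of the fiber of $\Sigma_N$ over $s$.
\end{proof}

The next proposition adapts three known ideas to the set $\Sigma$. These are the curve selection argument for semismoothness \cite{bdl}, Robinson's argument for polyhedral multifunctions \cite{robinson}, and the generic Lipschitz behavior of tame multifunctions \cite{ioffe,dp}. We give the complete proof because we also need an expansion of $g$. Its remainder is
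\[
\rho(s',p';s,p)\coloneqq g(s',p')-g(s,p)-\ip p{s'-s}.
\]

\begin{proposition}[Stability of the reduced problem]\label{prop:fin}\mbox{}
\begin{enumerate}
\item\label{fin1} For all $s\in\E$ and $N\in\N$ there are $\theta,\epsilon\in(0,1]$ and $\kappa>0$ with the following property. For every $(s',p')\in\Sigma_N$ with $\abs{s'-s}\le\epsilon$ there is $p$ with $(s,p)\in\Sigma$ and
\begin{equation}\label{eq:fin}
\abs{p'-p}\le\kappa\abs{s'-s}^\theta,\qquad\abs{\rho(s',p';s,p)}\le\kappa\abs{s'-s}^{1+\theta}.
\end{equation}
\item\label{fin2} If $\phi$ is PLQ, one can take $\theta=1$ for all $s$ and $N$.
\item\label{fin3} There is a countable union $Z\subseteq\E$ of closed definable sets of dimension less than $\dim\E$ such that one can take $\theta=1$ for all $s\notin Z$ and all $N$. Moreover, if $s\notin Z$ and $(s,p_1),(s,p_2)\in\Sigma$ satisfy $g(s,p_1)=g(s,p_2)$, then $p_1-p_2\in\E^\bot$.
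\end{enumerate}
\end{proposition}

\begin{proof}
For $s'=s$ we always take $p=p'$. This also settles the case $\E=\{0\}$, with $Z=\emptyset$.

\ref{fin1} Let $\Gamma=\{p\mid(s,p)\in\Sigma_N\}$. If $\Gamma$ is empty, then by compactness the claim is void for small $\epsilon$. Otherwise consider the definable function
\[
f(s',p')\coloneqq\min_{p\in\Gamma}\Bigl(\abs{p'-p}+\frac{\abs{\rho(s',p';s,p)}}{\abs{s'-s}}\Bigr),\qquad(s',p')\in\Sigma_N,\ s'\ne s.
\]
Let $\omega(r)$ be the supremum of $\min\{f,1\}$ over $0<\abs{s'-s}\le r$, with $\sup\emptyset=0$. By \ref{t1} it suffices to show that $\omega(r)\to0$ as $r\downarrow0$.

Suppose this fails. Then for some $c>0$ and $p_0\in\Gamma$, the point $(s,p_0)$ lies in the closure of $\{f\ge c\}$. By \ref{t2} there is a continuous definable curve $(s(\tau),p(\tau))$ that starts at $(s,p_0)$ and lies in $\{f\ge c\}$ for $\tau>0$. For small $\tau$, all coordinates of $s(\cdot)$ are monotone on $[0,\tau]$, so $\int_0^\tau\abs{\dot s}\le\sqrt k\,\abs{s(\tau)-s}$. Hence \eqref{eq:chain} gives
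\[
\abs{\rho(s(\tau),p(\tau);s,p_0)}=\Bigl|\int_0^\tau\ip{p(r)-p_0}{\dot s(r)}\,dr\Bigr|
\le\sqrt k\,\abs{s(\tau)-s}\max_{r\le\tau}\abs{p(r)-p_0}.
\]
Thus $f(s(\tau),p(\tau))\to0$, a contradiction.

\ref{fin2} Let $\phi$ agree with the polynomials $\phi_i$ on the polyhedra $K_i$, and let $N_{K_i}(t)$ denote the normal cone. Then
\[
\hat\partial\phi(t)=\bigcap_{i\colon t\in K_i}\bigl(\nabla\phi_i(t)+N_{K_i}(t)\bigr).
\]
Partition $\R^k$ according to the signs $(+,0,-)$ of the affine functions that define the $K_i$. On each cell the index set and the normal cones are constant, and the $\nabla\phi_i$ are affine. So the graph of $\hat\partial\phi$ over a cell is given by finitely many strict and non-strict linear inequalities. Taking closures, we see that the graph of $\partial\phi$ is a finite union of polyhedra. The same holds for $\Sigma$, which is its preimage under a linear map. Write $\Sigma=L_1\cup\dots\cup L_J$ with polyhedra $L_j$.

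The projections $\pi(L_j)$ are polyhedra and hence closed. Choose $\epsilon$ smaller than the distance from $s$ to each $\pi(L_j)$ that does not contain $s$. If $(s',p')\in L_j$ and $\abs{s'-s}\le\epsilon$, then the fiber of $L_j$ over $s$ is non-empty. By Hoffman's bound \cite{hoffman}, the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation, and the constant depends only on the matrix. This gives $(s,p)\in L_j$ with $\abs{p'-p}\le\kappa\abs{s'-s}$. The segment from $(s,p)$ to $(s',p')$ lies in $\Sigma$, so \eqref{eq:chain} yields $\rho=\frac12\ip{p'-p}{s'-s}$. This proves \eqref{eq:fin} with $\theta=1$.

\ref{fin3} Stratify $\Sigma_N$ as in \ref{t3}. By Lemma~\ref{lem:red}\ref{red3}, we can apply \ref{t4} to the set $\{(\sigma,g(\sigma,p))\mid(\sigma,p)\in\Sigma_N\}$. Let $Z_N$ be the closure of the union of the two exceptional sets in \ref{t3} and \ref{t4}, and set $Z=\bigcup_NZ_N$. Fix $s\notin Z$ and $N$. Choose a closed ball $U\subseteq\E\setminus Z_N$ around $s$, so small that the functions $v_1<\dots<v_J$ from \ref{t4} are defined near $U$. We proceed in three steps.

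\emph{Step 1: Bounded lifts.} We claim that there is $\kappa_0>0$ such that for all $z\in\Sigma_N\cap\pi^{-1}(U)$ and $h\in\E$ there is $(h,q)\in T_z$ with $\abs q\le\kappa_0\abs h$. Each $T_z$ projects onto $\E$, so every single $z$ has such a constant. Suppose that the best constants tend to infinity along a sequence $z_n$. By compactness we may assume that the $z_n$ lie in one stratum, that $z_n\to z\in\Sigma_N\cap\pi^{-1}(U)$, and that $T_{z_n}\to T$. Then $\pi(T)\supseteq\pi(T_z)=\E$. If $\Pi_n$ denotes the orthogonal projection onto $T_{z_n}$, the maps $\pi\Pi_n$ therefore converge to a surjective map. So they have uniformly bounded right inverses for large $n$, a contradiction.

\emph{Step 2: The first estimate.} Let $(s',p')\in\Sigma_N$ with $s'\in U$, and let $(\sigma,p)$ minimize $2\kappa_0\abs{\sigma-s}+\abs{p-p'}$ over $\Sigma_N$. The minimum is at most $2\kappa_0\abs{s'-s}$, so $\sigma\in U$. Suppose that $\sigma\ne s$, and put $h=(s-\sigma)/\abs{s-\sigma}$. By Step~1, the stratum of $(\sigma,p)$ contains a $C^1$ curve through this point with velocity $(h,q)$, where $\abs q\le\kappa_0$. After time $\tau>0$, the minimized function has changed by at most $-2\kappa_0\tau+\kappa_0\tau+o(\tau)$, which is negative for small $\tau$. Therefore $\sigma=s$ and $\abs{p-p'}\le2\kappa_0\abs{s'-s}$.

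\emph{Step 3: The second estimate.} Let $(s,p)\in\Sigma_N$ be arbitrary, and choose $j$ with $g(s,p)=v_j(s)$. Since $g$ is continuous and the $v_i$ are separated, $g=v_j\circ\pi$ near $(s,p)$ in $\Sigma_N$. For $h\in\E$, take a $C^1$ curve in the stratum through $(s,p)$ whose velocity projects to $h$. Differentiating \eqref{eq:chain} at $\tau=0$ gives
\begin{equation}\label{eq:grad}
\forall h\in\E\colon\quad\ip{\nabla v_j(s)}h=\ip ph.
\end{equation}
As $N$ is arbitrary, this proves the last assertion in \ref{fin3}. Now let $(s',p')$ and $p$ be as in Step~2. Since $g$ is Lipschitz on $\Sigma_N$, we have $\abs{g(s',p')-v_j(s)}\le C\abs{s'-s}$. For small $\epsilon$ this forces $g(s',p')=v_j(s')$, with the same index $j$. By \eqref{eq:grad},
\[
\rho(s',p';s,p)=v_j(s')-v_j(s)-\ip{\nabla v_j(s)}{s'-s},
\]
and Taylor's theorem completes the proof.
\end{proof}

\subsection{The stability estimate}

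\begin{definition}[Generic and regular data]\label{def:regular}
We call $y\in\ran(\A)$ \emph{generic} if $\W\A^\dag y\notin Z$. We call it \emph{regular} if it is generic or if $\phi$ is PLQ.
\end{definition}

The map $\W\A^\dag\colon\ran(\A)\to\E$ is linear and onto. Hence, for finite dimensional $\Y$, the non-generic data form a Lebesgue null set in $\ran(\A)$. In any dimension, $\A x^*$ is almost surely generic if $x^*$ is Gaussian with injective covariance, because $\W\Po x^*$ then has a density on $\E$.

\begin{theorem}[Stability of stationary pairs]\label{thm:stab}
Let $y\in\ran(\A)$ and $M>0$. There are $\theta\in(0,1]$ and $\kappa,\epsilon>0$, with $\theta=1$ if $y$ is regular, such that the following hold.
\begin{enumerate}
\item\label{stab1} Let $(x,\zeta)$ be a stationary pair with $\norm x\le M$, and suppose that $e\coloneqq\Po x-\A^\dag y$ satisfies $\abs{\W e}\le\epsilon$. Then there are a stationary pair $(x^\dag,\xi)$ for $y$ and $q\in\R^k$ with
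\begin{gather}
x-x^\dag=e-\Qo\W^*q,\qquad\zeta-\xi=e+\Po\W^*q,\qquad\abs q\le\kappa\abs{\W e}^\theta,\label{eq:stab}\\
\Delta_\xi(x,x^\dag)\le\tfrac12\norm e^2+\kappa\abs{\W e}^{1+\theta}.\label{eq:stabbreg}
\end{gather}
\item\label{stab2} If this $x$ is $\reg$-minimizing for the data $\A x$, then $x^\dag$ is $\reg$-minimizing for $y$.
\item\label{stab3} If $y$ is generic, then stationary pairs for $y$ with the same value of $\reg$ have the same multiplier.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{stab1} Put $u=\A^\dag y$, $s=\W u$ and $s'=\W\Po x=s+\W e$. The pair $(x,\zeta)$ is given by \eqref{eq:param} with parameters $\Po x$ and $p'\in\partial\phi(\W x)$. Thus $(s',p')\in\Sigma_N$ for some $N$ that depends only on $M$. Take $p$ from Proposition~\ref{prop:fin}, define $(x^\dag,\xi)$ by \eqref{eq:param} with parameters $u$ and $p$, and set $q=p'-p$. This gives \eqref{eq:stab}. Since $\ip\xi{x-x^\dag}=\ip ue+\ip p{\W e}$, Lemma~\ref{lem:red}\ref{red1} shows that
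\[
\reg(x)-\reg(x^\dag)-\ip\xi{x-x^\dag}=\tfrac12\norm e^2+\rho(s',p';s,p),
\]
and \eqref{eq:stabbreg} follows.

\ref{stab2} Let $m(\sigma)\coloneqq\inf\{\frac12\norm n^2+\phi(\sigma+\W n)\mid n\in\ker(\A)\}$. As an infimum of continuous functions, $m$ is upper semi-continuous. The assumption says that $g(s',p')=m(s')$, and we have to show that $g(s,p)=m(s)$. Since $\abs p\le N+\kappa$, the value $g(s,p)$ lies in a finite set $F$ that does not depend on $x$. By \eqref{eq:fin},
\[
m(s)\le g(s,p)\le m(s')+(N+2\kappa)\abs{s'-s}.
\]
After decreasing $\epsilon$, the right hand side is smaller than every element of $F$ that exceeds $m(s)$. Hence $g(s,p)=m(s)$.

\ref{stab3} This follows from \eqref{eq:param} and Proposition~\ref{prop:fin}\ref{fin3}, because $\ker(\Po\W^*)=\E^\bot$.
\end{proof}

\begin{remark}[Uniform bounds]\label{rem:unif}
For fixed $y$ and $M$, the elements $x^\dag$ and $\xi$ in Theorem~\ref{thm:stab}\ref{stab1} range over a bounded subset of a finite dimensional subspace of $\X$. On the intersection of this subspace with $\ran((\A^*\A)^\mu)$, where $\mu>0$, the linear map $((\A^*\A)^\mu)^\dag$ is bounded. So all those $\xi$ that lie in this range can be written as $\xi=(\A^*\A)^\mu w$ with a common bound on $\norm w$.
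\end{remark}

\section{Convergence rates for NETT}\label{sec:rates}

We first treat operators with closed range, which include those with finite dimensional $\Y$. Afterwards we remove this assumption.

\subsection{Operators with closed range}

As in \cite{hn}, we allow here a general similarity measure $\simm\colon\Y\times\Y\to[0,\infty]$. We only require that on every bounded set $\simm(z,z')\ge c\norm{z-z'}^2$ for some $c>0$. This covers the Kullback--Leibler divergence on $\R^n$.

\begin{theorem}[Rates for closed range]\label{thm:closed}
Let $\ran(\A)$ be closed, let $\reg$ be coercive and let $y\in\ran(\A)$. Then there is $\theta\in(0,1]$ with the following property. Suppose that $\norm{y-y^\delta}\le\delta$, $\simm(y,y^\delta)\le\delta^2$ and $\delta^2\le\alpha=\Oo(\delta)$, and let $x_\alpha^\delta$ minimize $\simm(\A(\cdot),y^\delta)+\alpha\reg$. Then there are $\reg$-minimizing solutions $x^\dag$ with multipliers $\xi$, possibly depending on $x_\alpha^\delta$, such that
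\begin{equation}\label{eq:closed}
\norm{x_\alpha^\delta-x^\dag}=\Oo(\delta^\theta),\qquad\Delta_\xi(x_\alpha^\delta,x^\dag)=\Oo(\delta^{1+\theta})\qquad\text{as }\delta\to0.
\end{equation}
If $y$ is regular, then $\theta=1$. If $y$ is generic, then all $\reg$-minimizing solutions have one and the same multiplier $\xi$, and the second estimate holds for each of them.
\end{theorem}

\begin{proof}
Write $x=x_\alpha^\delta$ and $e=\Po x-\A^\dag y$, and let $\bar x$ be an $\reg$-minimizing solution. Comparison with $\bar x$ gives
\begin{equation}\label{eq:compare}
\simm(\A x,y^\delta)+\alpha\reg(x)\le\delta^2+\alpha\reg(\bar x).
\end{equation}
Thus $\reg(x)\le\reg(\bar x)+1$, and $\norm x\le M$ for some $M$ that depends only on $y$. Since $\A(x-e)=y$, we have $\reg(\bar x)\le\reg(x-e)\le\reg(x)+C\norm e$. Moreover $\norm e\le\norm{\A^\dag}(\norm{\A x-y^\delta}+\delta)$. Inserting both into \eqref{eq:compare} yields
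\[
c\norm{\A x-y^\delta}^2\le\delta^2+C\alpha(\norm{\A x-y^\delta}+\delta).
\]
Hence $\norm{\A x-y^\delta}=\Oo(\delta)$ and $\norm e=\Oo(\delta)$.

The element $x$ is $\reg$-minimizing for the data $\A x$, and so it is stationary by Lemma~\ref{lem:fermat}. Parts \ref{stab1} and \ref{stab2} of Theorem~\ref{thm:stab} now give \eqref{eq:closed}. For generic $y$ the multiplier is unique by part \ref{stab3}. Finally, $\Delta_\xi(x,x^\dag)$ depends on $x^\dag$ only through $\reg(x^\dag)$ and $\Po x^\dag$, which are the same for all $\reg$-minimizing solutions.
\end{proof}

If $\reg$ is G\^ateaux differentiable at an $\reg$-minimizing solution $x^\dag$, then $\reg'(x^\dag)$ is a multiplier. For generic data, $\Delta_\xi$ is therefore exactly the distance used in \cite{hn} whenever the latter is defined. The same is true for all data if $\reg$ is $C^1$. Already for $\phi=0$ and $\A=\Id$, the orders $\delta$ and $\delta^2$ cannot be improved.

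\subsection{Arbitrary operators}

We return to the functional \eqref{eq:nett} and define
\[
\Bo_\alpha\coloneqq(\A^*\A+\alpha\Id)^{-1}\A^*,\qquad\Ho_\alpha\coloneqq\Id-\Bo_\alpha\A=\alpha(\A^*\A+\alpha\Id)^{-1}.
\]
The error of quadratic Tikhonov regularization for the unknown $\xi$ and the noise $\eta$ is
\[
d_\alpha(\xi,\eta)\coloneqq\Bo_\alpha(\A\xi+\eta)-\xi=\Bo_\alpha\eta-\Ho_\alpha\xi.
\]
By the spectral theorem, $\A\Bo_\alpha$ and $\Id-\A\Bo_\alpha$ have norm at most one, and
\begin{equation}\label{eq:spec}
\norm{\Bo_\alpha}\le\frac1{2\sqrt\alpha},\qquad\norm{\Ho_\alpha(\A^*\A)^\mu}\le\alpha^\mu\quad(0\le\mu\le1).
\end{equation}
Moreover $\Ho_\alpha\to0$ pointwise on $\ker(\A)^\bot$; see \cite{ehn}. Since $\W$ is compact, it follows that
\[
\gamma(\alpha)\coloneqq\norm{\Ho_\alpha\Po\W^*}\to0\qquad\text{as }\alpha\to0.
\]
This convergence may be arbitrarily slow, but its speed will not affect the rates. Writing $e=\Ho_ae+\Bo_a\A e$, we also obtain
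\begin{equation}\label{eq:interp}
\forall a>0\ \forall e\in\ker(\A)^\bot\colon\quad\abs{\W e}\le\gamma(a)\norm e+\frac{\norm{\A e}}{2\sqrt a}.
\end{equation}

Our main result is the following comparison. It needs no source condition and no relation between $\alpha$ and the noise level.

\begin{theorem}[Comparison with quadratic regularization]\label{thm:main}
Let $y$ be regular and $M>0$. There are $\kappa,C,\alpha_0,\delta_0>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $\norm\eta\le\delta_0$, and let $x$ be a critical point of $\tik_{\alpha,y+\eta}$ with $\norm x\le M$. Then there is a stationary pair $(x^\dag,\xi)$ for $y$ such that $d\coloneqq d_\alpha(\xi,\eta)$ satisfies
\begin{equation}\label{eq:main}
\norm{\Po(x-x^\dag)-d}\le2\kappa\gamma(\alpha)\abs{\W d},\qquad\norm{\Qo(x-x^\dag)}\le2\kappa\abs{\W d}.
\end{equation}
In particular,
\begin{equation}\label{eq:twosided}
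\tfrac12\norm d\le\norm{\Po x-\A^\dag y}\le\norm{x-x^\dag}\le C\norm d,\qquad\Delta_\xi(x,x^\dag)\le C\norm d^2.
\end{equation}
If $x$ is a global minimizer, then $x^\dag$ is an $\reg$-minimizing solution.
\end{theorem}

\begin{proof}
Take $\kappa$ and $\epsilon$ from Theorem~\ref{thm:stab} and put $e=\Po x-\A^\dag y$. Since $x$ is critical, there is $\zeta\in\partial\reg(x)$ with
\begin{equation}\label{eq:crit}
\A^*(\A e-\eta)+\alpha\zeta=0.
\end{equation}
In particular $\zeta\in\ker(\A)^\bot$, so $(x,\zeta)$ is a stationary pair. Both $e$ and $\zeta$ are bounded in terms of $M$ and $y$. Testing \eqref{eq:crit} with $e$ gives
\begin{equation}\label{eq:res}
\norm{\A e}^2\le\norm\eta\,\norm{\A e}+C\alpha.
\end{equation}
In \eqref{eq:interp} we first choose $a$ small and then $\alpha_0$ and $\delta_0$ small. This gives $\abs{\W e}\le\epsilon$, so Theorem~\ref{thm:stab} provides $(x^\dag,\xi)$ and $q$. Inserting $\zeta=\xi+e+\Po\W^*q$ into \eqref{eq:crit} and solving for $e$, we find
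\begin{equation}\label{eq:fix}
e=d-\Ho_\alpha\Po\W^*q,\qquad\abs q\le\kappa\abs{\W e}.
\end{equation}
Decrease $\alpha_0$ so that $\kappa\gamma(\alpha)\le1/4$ for $\alpha\le\alpha_0$. Then $\abs{\W e}\le\abs{\W d}+\abs{\W e}/4$. Consequently $\abs{\W e}\le2\abs{\W d}$ and $\abs q\le2\kappa\abs{\W d}$. Now \eqref{eq:main} follows from \eqref{eq:fix} and \eqref{eq:stab}. It implies $\norm{e-d}\le\norm d/2$, and together with \eqref{eq:stabbreg} we obtain \eqref{eq:twosided}. The last claim follows from Theorem~\ref{thm:stab}\ref{stab2}.
\end{proof}

\begin{remark}[Non-regular data]\label{rem:nonreg}
For arbitrary $y\in\ran(\A)$, the same proof gives \eqref{eq:fix} with $\abs q\le\kappa\abs{\W e}^\theta$. If $\theta<1$, we still get $\norm e\le2\norm d+(2\kappa\gamma(\alpha))^{1/(1-\theta)}$ and $\norm{x-x^\dag}\le\norm e+\kappa\norm e^\theta$.
\end{remark}

From now on we abbreviate $\nu\coloneqq2\mu/(2\mu+1)$.

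\begin{corollary}[Rates for critical points]\label{cor:rates}
Let $y$ be regular, $\norm{y_n-y}\le\delta_n\to0$ and $\alpha_n\to0$. Let $x_n$ be critical points of $\tik_{\alpha_n,y_n}$ that converge weakly to $x^\ddag$. Then $x^\ddag$ is a stationary solution, and there are stationary pairs $(x_n^\dag,\xi_n)$ for $y$ with $x_n^\dag\to x^\ddag$ such that the following hold.
\begin{enumerate}
\item\label{rate1} If $\ran(\A)$ is closed and $\alpha_n=\Oo(\delta_n)$, then
\[
\norm{x_n-x_n^\dag}=\Oo(\delta_n),\qquad\Delta_{\xi_n}(x_n,x_n^\dag)=\Oo(\delta_n^2).
\]
\item\label{rate2} Let $0<\mu\le1$ and $\alpha_n\sim\delta_n^{2/(2\mu+1)}$. If all multipliers of stationary solutions with the value $\reg(x^\ddag)$ lie in $\ran((\A^*\A)^\mu)$, then
\[
\norm{x_n-x_n^\dag}=\Oo(\delta_n^\nu),\qquad\Delta_{\xi_n}(x_n,x_n^\dag)=\Oo(\delta_n^{2\nu}).
\]
\end{enumerate}
For generic $y$, the assumption in \ref{rate2} concerns a single element, the multiplier of $x^\ddag$.
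\end{corollary}

\begin{proof}
The sequence is bounded, so Theorem~\ref{thm:main} applies for large $n$. With the notation of its proof, \eqref{eq:res} gives $\A e_n\to0$. Hence $e_n\rightharpoonup0$ and $q_n\to0$, and \eqref{eq:stab} shows that $x_n^\dag\rightharpoonup x^\ddag$. By Remark~\ref{rem:unif} this convergence is strong. The limit is stationary because $\Sigma$ is closed. By Lemma~\ref{lem:red}\ref{red3} the values $\reg(x_n^\dag)$ lie in a finite set, so they equal $\reg(x^\ddag)$ for large $n$.

It remains to estimate $d_n=d_{\alpha_n}(\xi_n,y_n-y)$ and to use \eqref{eq:twosided}. In case \ref{rate1} we have $\norm{d_n}\le\norm{\A^\dag}\delta_n+\alpha_n\norm{\A^\dag}^2\norm{\xi_n}$. In case \ref{rate2}, Remark~\ref{rem:unif} and \eqref{eq:spec} give $\norm{d_n}\le\delta_n/\sqrt{\alpha_n}+C\alpha_n^\mu$. The last sentence is Theorem~\ref{thm:stab}\ref{stab3}.
\end{proof}

\subsection{Converse results}

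The lower bound in \eqref{eq:twosided} allows us to determine the rates exactly. Let $S$ be the set of $\reg$-minimizing solutions for $y$. By a parameter choice we mean a function $\alpha(\delta)>0$ with $\alpha(\delta)\to0$ as $\delta\to0$. We compare the worst case errors
\begin{align*}
\err(\delta)&\coloneqq\sup\{\dist(x,S)\mid\norm\eta\le\delta,\ x\in\argmin\tik_{\alpha(\delta),y+\eta}\},\\
\err_0(\delta)&\coloneqq\sup\{\norm{d_{\alpha(\delta)}(\xi,\eta)}\mid\norm\eta\le\delta\}.
\end{align*}
Let $\Fo_\lambda$ be the spectral projection of $\A^*\A$ for the interval $[0,\lambda]$. For $\phi=0$, the first two parts of the next theorem are classical \cite{groetsch,neubauer}. We include the short spectral arguments.

\begin{theorem}[Characterization of the rates]\label{thm:converse}
Let $\ran(\A)$ be non-closed and let $\reg$ be coercive. Let $y$ be regular, and suppose that all multipliers of elements of $S$ equal the same $\xi$. Both assumptions on $y$ hold if $y$ is generic.
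\begin{enumerate}
\item\label{con1} \emph{Converse:} Let $0<\mu<1$. There is a parameter choice with $\err(\delta)=\Oo(\delta^\nu)$ if and only if $\norm{\Fo_\lambda\xi}=\Oo(\lambda^\mu)$ as $\lambda\to0$.
\item\label{con2} \emph{Saturation:} There is a parameter choice with $\err(\delta)=\Oo(\delta^{2/3})$ if and only if $\xi\in\ran(\A^*\A)$. If $\xi\ne0$, then no parameter choice gives $\err(\delta)=o(\delta^{2/3})$.
\item\label{con3} \emph{Exact asymptotics:} If $\xi\notin\ran(\A^*\A)$, then $\err(\delta)/\err_0(\delta)\to1$ for every parameter choice with $\alpha(\delta)\ge\delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The minimizers are uniformly bounded for small $\delta$ if $\alpha(\delta)\ge\delta^2$, and also if $\err(\delta)\to0$, since $S$ is bounded. One of these holds in each case below. Hence \eqref{eq:twosided} gives $\err_0/2\le\err\le C\err_0$ for small $\delta$. Considering $\pm\eta$, we also see that
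\begin{equation}\label{eq:err0}
\max\{\delta\norm{\Bo_\alpha},\norm{\Ho_\alpha\xi}\}\le\err_0(\delta)\le\delta\norm{\Bo_\alpha}+\norm{\Ho_\alpha\xi},\qquad\alpha=\alpha(\delta).
\end{equation}

\ref{con1} If $\norm{\Fo_\lambda\xi}\le C\lambda^\mu$, a dyadic decomposition of the spectrum gives
\[
\norm{\Ho_\alpha\xi}\le\norm{\Fo_\alpha\xi}+\sum_{j\ge0}2^{-j}\norm{\Fo_{2^{j+1}\alpha}\xi}=\Oo(\alpha^\mu),
\]
and we take $\alpha=\delta^{2/(2\mu+1)}$. Conversely, let $\err_0(\delta)\le K\delta^\nu$ for small $\delta$. For small $\lambda$ with $\Fo_\lambda\xi\ne0$, put $\eta=-\A\Fo_\lambda\xi$ and $\delta=\sqrt\lambda\,\norm{\Fo_\lambda\xi}\ge\norm\eta$. Then $\Fo_\lambda d_\alpha(\xi,\eta)=-\Fo_\lambda\xi$ for every $\alpha$. Thus $\norm{\Fo_\lambda\xi}\le K\lambda^{\nu/2}\norm{\Fo_\lambda\xi}^\nu$, which is the claim because $\nu/(2-2\nu)=\mu$.

\ref{con2} If $\xi\in\ran(\A^*\A)$, take $\alpha=\delta^{2/3}$ and use \eqref{eq:spec}. Conversely, let $\err_0(\delta)\le K\delta^{2/3}$ for small $\delta$. Since $\ran(\A)$ is not closed, $\A^*\A$ has arbitrarily small spectral values $\lambda>0$. For such $\lambda$, set $\delta=(2K\sqrt\lambda)^3$ and $\alpha=\alpha(\delta)$. From $\norm{\Bo_\alpha}\ge\sqrt\lambda/(\lambda+\alpha)$ and \eqref{eq:err0} we get $\alpha\ge\lambda$. Therefore
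\[
\norm{\Ho_\lambda\xi}\le\norm{\Ho_\alpha\xi}\le K\delta^{2/3}=4K^3\lambda.
\]
The elements $\Ho_\lambda\xi/\lambda=(\A^*\A+\lambda\Id)^{-1}\xi$ thus have a weak cluster point $w$ as $\lambda\to0$. It satisfies $\A^*\A w=\xi$ and $\norm w\le4K^3$. If the rate is $o(\delta^{2/3})$, then $K$ can be taken arbitrarily small, and $\xi=0$.

\ref{con3} By \eqref{eq:main}, every minimizer satisfies $\bigl|\dist(x,S)-\norm d\bigr|\le C\abs{\W d}$. Furthermore,
\[
\norm{\A d}\le\delta+\norm{\A\Ho_\alpha\xi}\le\delta+\bigl(\alpha\norm\xi\,\norm{\Ho_\alpha\xi}\bigr)^{1/2}.
\]
We have $\norm{\Bo_\alpha}\to\infty$ because the range is not closed. We also have $\norm{\Ho_\alpha\xi}/\alpha\to\infty$, since otherwise a weak cluster point as in \ref{con2} would give $\xi\in\ran(\A^*\A)$. By \eqref{eq:err0}, it follows that $\norm{\A d}=o(\err_0(\delta))$ uniformly in $\norm\eta\le\delta$. Now \eqref{eq:interp} yields
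\[
\limsup_{\delta\to0}\,\abs{\err(\delta)/\err_0(\delta)-1}\le C\gamma(a)
\]
for every $a>0$, and we let $a\to0$.
\end{proof}

\subsection{The discrepancy principle}

The parameter choice in Corollary~\ref{cor:rates}\ref{rate2} requires knowledge of $\mu$. The discrepancy principle avoids this. As the residual of a non-convex problem can jump as a function of $\alpha$, we use the sequential form of the principle; compare \cite{ahm}.

\begin{theorem}[Rates for the discrepancy principle]\label{thm:disc}
Let $y$ be regular and $0<\mu\le1/2$, and suppose that all multipliers for $y$ lie in $\ran((\A^*\A)^\mu)$. Fix $\tau>1$ and $M>0$. For $\alpha_n=2^{-n}$, $n\ge0$, let $x_n$ be any critical point of $\tik_{\alpha_n,y^\delta}$, with $\norm{x_n}\le M$ whenever $\alpha_n\ge\delta^2$. Then for small $\delta$ there is a first index $n$ with $\norm{\A x_n-y^\delta}\le\tau\delta$, and there is a stationary solution $x^\dag$ with $\norm{x_n-x^\dag}\le C\delta^\nu$.

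If the $x_n$ are global minimizers, then $x^\dag\in S$, and the source condition is needed only for the multipliers of elements of $S$.
\end{theorem}

\begin{proof}
We first bound the selected parameter from below. Let $\alpha_*=c\,\delta^{2/(2\mu+1)}$, and consider the index with $\alpha=\alpha_n\in(\alpha_*/2,\alpha_*]$. For small $\delta$ we have $\alpha_*/2\ge\delta^2$, and Theorem~\ref{thm:main} applies. By \eqref{eq:fix}, \eqref{eq:spec} and Remark~\ref{rem:unif},
\[
\norm{\A x_n-y^\delta}\le\norm{\A d-\eta}+\norm{\A\Ho_\alpha}\,\abs q\le\delta+C\alpha^{\mu+1/2}+2\kappa\sqrt\alpha\,\abs{\W d},
\]
where $C$ does not depend on $c$. Fix $c$ such that $Cc^{\mu+1/2}\le(\tau-1)/2$. Both $\sqrt\alpha\norm d$ and $\norm{\A d}$ are $\Oo(\delta)$. So \eqref{eq:interp} gives $\sqrt\alpha\,\abs{\W d}\le C\delta(\gamma(a)+\sqrt{\alpha/a})$ for all $a>0$, and this term is $o(\delta)$. Hence the residual is at most $\tau\delta$ for small $\delta$. The rule therefore stops at some $\alpha>\alpha_*/2$.

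Now let $x$ be the selected point and $\alpha$ the selected parameter, with $e$ and $\zeta$ as in \eqref{eq:crit}. We have $\norm{\A e}\le(\tau+1)\delta$, so by \eqref{eq:interp} Theorem~\ref{thm:stab} applies for small $\delta$. Testing the second identity in \eqref{eq:stab} with $e$ gives
\[
\norm e^2=\ip\zeta e-\ip\xi e-\ip q{\W e}.
\]
We estimate the three terms by \eqref{eq:crit}, the interpolation inequality for powers of $\A^*\A$, and \eqref{eq:interp}:
\begin{align*}
\ip\zeta e&=\ip{\eta-\A e}{\A e}/\alpha\le\delta^2/(4\alpha)\le C\delta^{2\nu},\\
\abs{\ip\xi e}&\le C\norm{(\A^*\A)^\mu e}\le C\norm e^{1-2\mu}\norm{\A e}^{2\mu},\\
\abs{\ip q{\W e}}&\le\kappa\abs{\W e}^2\le\tfrac12\norm e^2+C\norm{\A e}^2.
\end{align*}
Thus $\norm e^2\le C(\delta^{2\nu}+\norm e^{1-2\mu}\delta^{2\mu})$, which implies $\norm e\le C\delta^\nu$. By \eqref{eq:stab}, $\norm{x-x^\dag}\le(1+\kappa)\norm e$. For global minimizers, Theorem~\ref{thm:stab}\ref{stab2} shows that only multipliers of elements of $S$ occur in this proof.
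\end{proof}

\subsection{Limits and extensions}

We now examine the assumptions. The first example shows that the exponent $\theta$ in Theorem~\ref{thm:closed} can be arbitrarily small for exceptional data, and that both estimates in \eqref{eq:closed} can be sharp at the same time.

\begin{example}[Exceptional data]
Let $\X=\R^2$, $\A x=x_1$ and $\reg(x)=x_1^2-x_1x_2+x_2^{m+1}/(m+1)$ with odd $m\ge3$. This coercive polynomial satisfies Condition~\ref{cond:net}. For $y=0$, the only stationary pair is $(0,0)$. For fixed $x_1$, the minimum of $\reg$ is attained at $x_2=x_1^{1/m}$ and equals $v(x_1)=x_1^2-\frac m{m+1}\abs{x_1}^{1+1/m}$.

Take $y^\delta=\alpha=\delta$ small. Since $v$ is even and decreasing on $[0,\delta]$, every minimizer of \eqref{eq:nett} has $x_1\ge\delta$. The proof of Theorem~\ref{thm:closed} shows that $x_1=\Oo(\delta)$. Hence $\norm{x_\alpha^\delta}\sim\delta^{1/m}$ and $\Delta_0(x_\alpha^\delta,0)\sim\delta^{1+1/m}$.
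\end{example}

The second example shows that the assumptions of \cite{hn} imply no rate in the norm, not even for almost all data. It uses a classical lacunary series.

\begin{example}[No rate without tameness]\label{ex:slow}
Let $\omega(\delta)>0$ tend to zero with $\delta$. Choose $b_n\to\infty$ so fast that $\delta_n=2\pi/b_n$ satisfies
\[
\delta_n\sum_{j<n}10^{-j}b_j\le\frac{10^{-n}}4,\qquad\omega(\delta_n)\le\frac{10^{-n}}n,
\]
and set $f(t)=\sum_{n\ge1}10^{-n}\cos(b_nt)$. For each $y$ and $n$ there is $\abs{h_n}\le\delta_n$ with $\abs{\cos(b_n(y+h_n))-\cos(b_ny)}\ge1$. Then
\[
\abs{f(y+h_n)-f(y)}\ge10^{-n}\bigl(1-\tfrac14-\tfrac29\bigr)\ge\tfrac n2\,\omega(\delta_n).
\]
Every compact subset of $\R^2$ is the zero set of a non-negative $C^\infty$ function that equals $\abs x$ for large $x$. Let $\reg$ be such a function for the graph of $f$ over $[-1,1]$, and let $\A x=x_1$. All assumptions of \cite[Theorem~4.8]{hn} hold. For $\abs{y^\delta}\le1$ and every $\alpha$, the unique minimizer of \eqref{eq:nett} is $(y^\delta,f(y^\delta))$. So for every $y\in(-1,1)$ and every parameter choice, the worst case error is not $\Oo(\omega(\delta))$, although the absolute Bregman distance is zero.
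\end{example}

For such general regularizers, a weaker improvement of the Bregman rate remains true.

\begin{proposition}[General regularizers]
Replace Condition~\ref{cond:net} by the assumptions of \cite[Theorem~4.8]{hn} recalled in Section~\ref{sec:intro}, and let $x_\alpha^\delta$ be as in Theorem~\ref{thm:closed}. For almost every $y\in\ran(\A)$, all $\reg$-minimizing solutions $x^\dag$ satisfy $\Delta_{\reg'(x^\dag)}(x_\alpha^\delta,x^\dag)=o(\delta)$.
\end{proposition}

\begin{proof}
The function $v(z)=\min\{\reg(\A^\dag z+n)\mid n\in\ker(\A)\}$ is Lipschitz on $\ran(\A)$. By Rademacher's theorem it is differentiable at almost every $y$. For such $y$, the non-negative function $\reg-v\circ\A$ vanishes at $x^\dag$, so $\reg'(x^\dag)=\A^*\nabla v(y)$. With $z=\A x_\alpha^\delta$ we have $\reg(x_\alpha^\delta)=v(z)$, and the first part of the proof of Theorem~\ref{thm:closed} gives $\norm{z-y}=\Oo(\delta)$. The distance in question equals $\abs{v(z)-v(y)-\ip{\nabla v(y)}{z-y}}=o(\delta)$.
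\end{proof}

Finally, the method also covers some networks with infinitely wide layers. For injective $\A$, the last assumption of the following result is void.

\begin{proposition}[Infinitely wide layers]
Let $\reg$ have the form \eqref{eq:reg}, where $\W$ is a compact operator into a Hilbert space with $\norm\W\le1$, and $\phi$ has a Lipschitz gradient with constant $L$. Suppose that $L\norm{\W\Qo}^2<1$. Then Theorems~\ref{thm:closed}, \ref{thm:main}, \ref{thm:converse}, \ref{thm:disc} and Corollary~\ref{cor:rates} remain true, with every $y\in\ran(\A)$ counted as generic.
\end{proposition}

\begin{proof}
Since $L\norm\Go<1$, the equation $p=\nabla\phi(s-\Go p)$ has exactly one solution $p(s)$, which is Lipschitz in $s$ with constant $\kappa=L/(1-L\norm\Go)$. Formula \eqref{eq:chain} holds by the ordinary chain rule. Applied over the segment from $s$ to $s'$, it gives \eqref{eq:fin} with $\theta=1$. Every $y$ has exactly one stationary pair, and its solution is $\reg$-minimizing because $\reg$ is strongly convex along $\ker(\A)$. So Theorem~\ref{thm:stab} and Remark~\ref{rem:unif} hold, and the finiteness statement in Lemma~\ref{lem:red} is trivial. Beyond this, the proofs use only that $\gamma(\alpha)\to0$ and that $\reg$ is weakly sequentially lower semi-continuous and Lipschitz on bounded sets. The first two properties follow from the compactness of $\W$, and the third from the Lipschitz continuity of $\nabla\phi$.
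\end{proof}

\subsection{Related results}

\paragraph*{Non-convex regularizers:}
Rates in generalized Bregman distances under variational inequalities go back to \cite{grasmair}. The results closest to ours are those of \cite{nett,hn,anett,oh2}, and weakly convex frame-based regularizers are treated in \cite{ebner}. The paper \cite{oh2} works with a broader notion of critical point and more general regularizers. It also shows, under a weak continuity assumption, that $\xi\in\ran(\A^*)$ is necessary for residuals of order $\delta$ when $\alpha\sim\delta$. For finite networks and generic data, the case $\mu=1/2$ of Corollary~\ref{cor:rates} obtains the norm rate $\Oo(\sqrt\delta)$ from this range condition alone. The Kurdyka--\L ojasiewicz inequality is studied as a regularity assumption for Tikhonov regularization in \cite{gk}.

\paragraph*{Linear rates and polyhedral arguments:}
Linear rates in the norm are known for several convex penalties, in particular for $\ell^1$ \cite{ghs}. For convex PLQ penalties in finite dimension they follow from uniqueness of the solution \cite{npv}. Polyhedral arguments give stability of critical points for learned ridge regularizers at a fixed regularization parameter \cite{na}. Here the parameter tends to zero, the penalty may be non-convex and non-smooth, and the problem may be infinite dimensional.

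\paragraph*{Tame optimization:}
Besides the sources named before Proposition~\ref{prop:fin}, the finiteness statement in Lemma~\ref{lem:red} and the identity \eqref{eq:grad} are versions of the non-smooth Sard theorem and the projection formula of \cite{bdls}. Generic second order properties of semi-algebraic problems are proved in \cite{dil}, where the objective is also perturbed by a linear term. In our setting the regularizer is fixed and only the data vary, so degenerate and non-isolated solutions may be present for all data.

\paragraph*{Null-space networks:}
These methods apply a network to the output of a linear regularization and inherit its rates by construction \cite{nullspace,hh}. Theorem~\ref{thm:main} shows that NETT also inherits the linear theory, with the source condition placed on the multiplier. Comparison with a linear problem is familiar from non-linear operator equations, where it usually needs a smallness assumption \cite[Chapter~10]{ehn}. In \eqref{eq:fix}, the small factor is supplied by $\gamma(\alpha)$.

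\section{Conclusion and outlook}\label{sec:concl}

For networks of finite size and operators with closed range, the Bregman rate $\Oo(\delta)$ of NETT can be improved for all exact data, and it is accompanied by a rate in the norm. For regular data and arbitrary operators, the error of NETT is equivalent to the error of quadratic Tikhonov regularization for a multiplier, however non-convex the network is.

The estimates are asymptotic. Their constants and thresholds depend on the network and the data, and we have not made them explicit. For non-regular data and non-closed range we have only the upper bound of Remark~\ref{rem:nonreg}. The results measure the distance to the solutions selected by $\reg$; whether these are close to $x^*$ depends on the training. Non-linear forward operators, and infinitely wide networks that are non-convex along $\ker(\A)$, remain open.

\end{document}
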